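# Individually Fair Diversity Maximization by Fixing the Centers

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the task of choosing $k$ diverse points from an $n$-point metric space while keeping a chosen point near every input point. Li and Wang (NeurIPS 2025) gave $(O(1),3)$-bicriteria approximations for its max-min, max-sum, and sum-min versions. Their analysis duplicates points and bounds the effect of the duplicates separately for each objective. We give a simpler proof based on one geometric fact: any fair solution can be moved so that it contains a fixed greedy set of centers, and no pairwise distance shrinks by more than a factor of two. Hence, for all three objectives at once, a $\beta$-approximation under partition matroid constraints yields a $(2\beta,2)$-bicriteria approximation. For max-min diversification, the same fact shows that a greedy algorithm achieves $(2,2)$. We recover or improve every approximation guarantee of Li and Wang.

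## 1 Introduction

When an algorithm selects a few representatives from a population, it is natural to ask that nobody be left far from all of them. Jung et al. [11] formalized this as *individual fairness*: if $k$ out of $n$ points are selected, each point should be served within roughly the distance to its $n/k$ nearest neighbors. *Diversity maximization* asks for the selected points to be far from one another. A chain of stores, for example, may want its branches both spread out and accessible to all residents.

Li and Wang [12] combined the two requirements. They proved that max-min, max-sum, and sum-min diversification admit $(O(1),3)$-bicriteria approximations, where the first factor is the loss in diversity and the second is the relaxation of fairness. Their result consists of three reductions to partition matroid constraints and three instantiations. The reductions construct disjoint balls and require a selected point in each ball. The analysis passes to an auxiliary metric with two copies of every point in these balls. A solution there may use both copies of a point, and accounting for this takes a case analysis for max-sum and an approximate monotonicity lemma for sum-min.

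**Our Contributions.** We select the *centers* of the balls themselves. Fairness is then automatic, and the constraint is a two-part partition matroid on the original points. It remains to show that a good solution containing the centers exists, which takes a few lines and does not depend on the objective (Lemma 2). Below, $\beta$ is the ratio of a subroutine for partition matroid constraints.

- **Max-Min Diversification:** We obtain $(2,2)$ in $O(nk)$ time without a subroutine. This improves on $(5+\varepsilon,3)$ in time exponential in $k$ [12, Theorem 6]. It also subsumes the $(\beta,3)$ reduction [12, Theorem 3] when $\beta\ge2$. A short separate argument gives that reduction for every $\beta$.
- **Max-Sum Diversification:** We obtain $(2\beta,2)$ in place of $(\beta(4+\varepsilon),3)$ [12, Theorem 4]. The same subroutine then gives $(4+\varepsilon,2)$ in place of $(8+\varepsilon,3)$ [12, Theorem 7].
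- **Sum-Min Diversification:** We obtain $(2\beta,2)$ in place of $(\beta(4+\varepsilon),3)$, without assuming $k<n/3$ [12, Theorem 5]. We also obtain $(20+\varepsilon,2)$ deterministically in $O(nk\log n)$ time, in place of $(32+\varepsilon,3)$ [12, Theorem 8].

Section 4 proves the reductions in full. Appendix A supplies a sum-min routine to replace the LP-based algorithm that [12] cites as a black box.

## 2 Related Work

**(Unconstrained) Diversity Maximization.** Farthest-point insertion is a 2-approximation for max-min diversification [9, 17], and we reuse its packing argument. Bhaskara et al. [4] approximated sum-min diversification by relating it to packings of balls, and Mahabadi and Narayanan [13] gave a combinatorial alternative. Appendix A combines the ball-packing view with farthest-point coresets [10] and the local-ratio technique [3].

The closest antecedent of Lemma 2 that we know concerns choosing one point from each of several disjoint disks. There, choosing the centers loses at most a factor of two in the minimum distance; see Dumitrescu and Jiang [7]. This is one case of our proof. The additional observation is that moving the *nearest* solution point to each center also protects the distances to all points that stay in place.

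**Diversity Maximization under Group Fairness Constraints.** Constant factors under matroid constraints are known for max-sum [1, 5] and sum-min [4] diversification. For max-min diversification with exact quotas, recent algorithms achieve factor 6 in time doubly exponential in the number of groups [14] and factor 4 in time exponential in $k$ [16]; see also [2]. Theorem 3 shows that individual fairness does not require solving this problem.

**Individual Fairness in Clustering Problems.** Algorithm 1 and Lemma 1 are standard. They appear, with small variations, in [6, 11, 15, 18] and in [12]. Mahabadi and Vakilian [15] extend such centers by farthest-point insertion to initialize a local search. Ebbens et al. [8] use a similar greedy rule for a $(2,2)$-approximation of fair $k$-center. The duplication of points is due to Vakilian and Yalçıner [18]. We use it only in Theorem 2, which no other result depends on.

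## 3 Problem Definition

Let $(P,d)$ be a metric space with $n$ points, and let $2\le k\le n$. (For $k=1$ there are no pairwise distances, and Algorithm 1 alone returns a fair point.) Write $d(x,S)=\min_{s\in S}d(x,s)$, with $d(x,\emptyset)=\infty$, and $B(x,r)=\{y\in P:d(x,y)\le r\}$. The max-min, max-sum, and sum-min objectives are

$$\mathsf{div}_{\rm mm}(S)=\min_{u\in S}d(u,S\setminus\{u\}),\qquad \mathsf{div}_{\rm ms}(S)=\sum_{u,v\in S}d(u,v),\qquad \mathsf{div}_{\rm sm}(S)=\sum_{u\in S}d(u,S\setminus\{u\}).$$

We write $\mathsf{div}$ for any one of them.

**Definition 1 ($\alpha$-Fairness).** The *fair radius* $r(x)$ is the least $r$ with $|B(x,r)|\ge n/k$. A set $S\subseteq P$ is *$\alpha$-fair* if $d(x,S)\le\alpha r(x)$ for all $x\in P$.

Throughout, $\alpha\ge1$ is arbitrary and $\rho(x)=\alpha r(x)$. As in [12], running times treat the radii as given. Computing them takes $O(n^2)$ time, which is linear in the size of the distance matrix.

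**Definition 2 (Bicriteria Approximation).** Let $\mathrm{OPT}$ be an $\alpha$-fair $k$-set of maximum diversity. A *$(\beta,\gamma)$-bicriteria approximation* returns a $\gamma\alpha$-fair $k$-set $S$ with $\mathsf{div}(\mathrm{OPT})\le\beta\cdot\mathsf{div}(S)$. If no $\alpha$-fair $k$-set exists, only the fairness condition is required.

Our fairness arguments never use $\mathrm{OPT}$, so we assume that it exists whenever we bound diversity.

**Definition 3 (Partition Matroid Constraint).** The points are partitioned into groups, with integer quotas summing to $k$. A $k$-set is *feasible* if it exceeds no quota, or equivalently, meets every quota exactly. A *$\beta$-approximation* returns a feasible $k$-set whose diversity is at least $1/\beta$ times the maximum.

As in the proofs of [12], the subroutine thus selects exactly $k$ points. Any such subroutine that allows general upper and lower bounds on the groups also handles Definition 3.

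**Hardness of Approximation.** Unless $\mathrm P=\mathrm{NP}$, unconstrained max-min diversification has no polynomial-time approximation with ratio below 2 [17]. This bound carries over to partition matroid constraints (take one group) and to individual fairness (take $\alpha$ large).

## 4 Our Algorithms

We first compute a set of centers that guarantees fairness by itself. We then show that including these centers costs little diversity.

**Algorithm 1: Centers**

1. Set $C\leftarrow\emptyset$.
2. While some $x\in P$ has $d(x,C)>2\rho(x)$, add to $C$ such a point with the smallest $\rho(x)$.
3. Return $C$.

**Lemma 1.** *Algorithm 1 runs in $O(nk)$ time, and its output $C=\{c_1,\dots,c_m\}$ has the following properties.*

1. *Every $x\in P$ has a center $c_i$ with $d(x,c_i)\le2\rho(x)$ and $\rho(c_i)\le\rho(x)$. In particular, every superset of $C$ is $2\alpha$-fair.*
2. *For $i\ne j$, we have $d(c_i,c_j)>\rho(c_i)+\rho(c_j)$. The balls $B_i=B(c_i,\rho(c_i))$ are disjoint, and $m\le k$.*

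*Proof.* Call $x$ a candidate while $d(x,C)>2\rho(x)$. For (1), take the center whose insertion ends the candidacy of $x$. For (2), suppose that $c_i$ is inserted before $c_j$. Then $c_j$ was a candidate when $c_i$ was chosen, so $\rho(c_i)+\rho(c_j)\le2\rho(c_j)<d(c_i,c_j)$. The balls are therefore disjoint. Each has at least $n/k$ points, so $m\le k$. Maintaining the values $d(x,C)$ takes $O(n)$ time per insertion. □

The next lemma is the main step.

**Lemma 2.** *For every $\alpha$-fair $k$-set $O$, there is an injection $\varphi:O\to P$ with $C\subseteq\varphi(O)$ and*

$$d(u,v)\le2\,d(\varphi(u),\varphi(v))\qquad\text{for all }u,v\in O.$$

*Consequently, $\mathsf{div}(O)\le2\,\mathsf{div}(\varphi(O))$ for each of the three objectives.*

*Proof.* Let $o_i$ be a point of $O$ nearest to $c_i$. Fairness gives $o_i\in B_i$, so $o_1,\dots,o_m$ are distinct. Set $\varphi(o_i)=c_i$, and let $\varphi$ fix the other points of $O$. We claim that for distinct $u,v\in O$,

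$$d(u,\varphi(u))+d(v,\varphi(v))\le d(\varphi(u),\varphi(v)).\tag{1}$$

- If neither point is among the $o_i$, the left side is zero.
- If only one is, say $u=o_i$, then (1) reads $d(o_i,c_i)\le d(c_i,v)$. This holds because $o_i$ is nearest to $c_i$.
- If $u=o_i$ and $v=o_j$, the left side is at most $\rho(c_i)+\rho(c_j)<d(c_i,c_j)$.

The triangle inequality and (1) give $d(u,v)\le2\,d(\varphi(u),\varphi(v))$, which also shows that $\varphi$ is injective. Each objective is built from pairwise distances by sums and minima, so it inherits the inequality. □

We can now prove the reduction for all three objectives together.

**Theorem 1.** *For max-min, max-sum, or sum-min diversification, a $\beta$-approximation under partition matroid constraints yields a $(2\beta,2)$-bicriteria approximation, using one call and $O(nk)$ additional time.*

*Proof.* Run the subroutine on $(P,d)$ with quota $m$ for the group $C$ and quota $k-m$ for the group $P\setminus C$. The feasible sets are exactly the $k$-sets containing $C$. Let $S$ be the output.

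**Fairness Approximation:** Since $C\subseteq S$, the set $S$ is $2\alpha$-fair by Lemma 1.

**Diversity Approximation:** By Lemma 2, the set $\varphi(\mathrm{OPT})$ is feasible and

$$\mathsf{div}(\mathrm{OPT})\le2\,\mathsf{div}(\varphi(\mathrm{OPT}))\le2\beta\,\mathsf{div}(S).\qquad\square$$

Theorem 1 implies Theorems 4 and 5 of [12]. For max-min diversification, Theorem 3 of [12] preserves the ratio $\beta$ exactly. Our Theorem 3 below supersedes this unless $\beta<2$, a range that is NP-hard to attain. For completeness, we prove the reduction for every $\beta$.

**Theorem 2.** *For max-min diversification, a $\beta$-approximation under partition matroid constraints yields a $(\beta,3)$-bicriteria approximation, using one call on at most $2n$ points.*

*Proof.* Let $\delta$ be the least positive distance in $P$. Form the group $P\times\{0\}$ with quota $k-m$, and the groups $B_i\times\{i\}$ with quota 1. Give distinct elements $(x,i)$ and $(y,j)$ the distance $\max\{d(x,y),\delta\}$. This is the maximum of a pseudometric and a discrete metric, so it is a metric. Run the subroutine and project its output to $P$. If fewer than $k$ points result, add arbitrary points to reach $k$. Call the result $S$.

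**Fairness Approximation:** The set $S$ meets every $B_i$. For $x\in P$ and $c_i$ as in Lemma 1(1), we get $d(x,S)\le d(x,c_i)+\rho(c_i)\le3\rho(x)$.

**Diversity Approximation:** The set $\mathrm{OPT}$ meets each of the disjoint balls $B_i$, so it lifts to a feasible set of equal value. An injective projection preserves the value of the output. If the projection is not injective, that value was $\delta$, and every $k$-set has value at least $\delta$. □

We now turn to explicit factors.

**Algorithm 2: GreedyCompletion**

1. Set $G\leftarrow C$, the output of Algorithm 1.
2. While $|G|<k$, add to $G$ a point $x\in P$ maximizing $d(x,G)$.
3. Return $G$.

**Theorem 3.** *Algorithm 2 is a $(2,2)$-bicriteria approximation for max-min diversification and runs in $O(nk)$ time.*

*Proof.* The output contains $C$, so it is $2\alpha$-fair. Let $D=\mathsf{div}_{\rm mm}(\mathrm{OPT})$. By Lemma 2, the points of $C$ are pairwise at least $D/2$ apart. Any point of $P$ is at distance less than $D/2$ from at most one point of $\mathrm{OPT}$. Hence, while $|G|<k$, some point of $\mathrm{OPT}$ is at distance at least $D/2$ from $G$, and so is the point inserted next. Each insertion takes $O(n)$ time. □

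**Theorem 4.** *For every fixed $\varepsilon>0$, max-sum diversification has a polynomial-time $(4+\varepsilon,2)$-bicriteria approximation.*

*Proof.* We use the same subroutine as [12]. For any metric, any matroid on its points, and any fixed $\eta>0$, local search finds in polynomial time an independent set whose max-sum diversity is within a factor $2+\eta$ of the maximum [1, 5]. Extending this set to a basis cannot decrease its value. Apply Theorem 1 with $\eta=\varepsilon/2$. □

For sum-min diversification, [12] invokes the algorithm of [4] with $\beta=8$, and a subroutine with that ratio gives $(16,2)$ in Theorem 1. However, adding points can decrease this objective, so a guarantee for independent sets need not transfer to sets of exactly $k$ points. The following theorem avoids this issue by using no external subroutine.

**Theorem 5.** *For every fixed $\varepsilon>0$, sum-min diversification has a deterministic $(20+\varepsilon,2)$-bicriteria approximation running in $O(nk\log n)$ time.*

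The proof, given in Appendix A, uses Lemma 2 to reduce the task to packing balls centered at the output of Algorithm 2.

## 5 Conclusion

Fixing the greedy centers guarantees individual fairness and loses at most a factor of two in every pairwise distance of an optimal solution. This single fact replaces the objective-specific analyses of duplicated points and improves both bicriteria factors. It applies equally to any objective that is nondecreasing and homogeneous of degree one in the pairwise distances, such as the weight of a minimum spanning tree.

The diversity factor 2 is optimal for max-min diversification unless $\mathrm P=\mathrm{NP}$. We leave open the best factors for max-sum and sum-min diversification at fairness factor 2.

## A Missing Proofs

In this appendix, balls are open: $N(p,s)=\{x\in P:d(p,x)<s\}$ for $s>0$. Each ball comes with a specified center and radius.

### A.1 Selecting Balls

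The following lemma is a local-ratio argument in the style of [3].

**Lemma 3.** *Let $N_j=N(p_j,s_j)$, for $1\le j\le L$, be balls with $s_1\le\dots\le s_L$, costs $\kappa_j\in[0,1]$, and at most $k$ distinct centers. For an index set $J$, write $s(J)$ and $\kappa(J)$ for its total radius and cost. In $O(Lk)$ time, one can find an index set $F$ such that:*

1. *$\kappa(F)\le1$, and $p_i\notin N_j$ for all distinct $i,j\in F$;*
2. *$s(J)\le4s(F)$ whenever the balls indexed by $J$ are disjoint and $\kappa(J)\le1$.*

*Proof.* Put $a_{ij}=\mathbf 1[p_i\in N_j]+\kappa_j$. For $j=1,\dots,L$, compute

$$y_j=\max\Big\{0,\ s_j-\sum_{i<j}a_{ij}y_i\Big\},$$

and let $Y=\sum_jy_j$. Then start with $F_0=\emptyset$. For $i=L,\dots,1$, add $i$ to $F_0$ if $y_i>0$ and the current set satisfies $\sum_{j\in F_0}a_{ij}<1$.

Since $a_{jj}\ge1$, we have $s_j\le\sum_ia_{ij}y_i$ for every $j$. For $J$ as in (2), we have $\sum_{j\in J}a_{ij}\le2$ for every $i$. Thus $s(J)\le2Y$.

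Every $j\in F_0$ has $y_j>0$, so $s_j=y_j+\sum_{i<j}a_{ij}y_i$. Summing gives

$$s(F_0)=\sum_iy_i\Big(\mathbf 1[i\in F_0]+\sum_{j\in F_0,\ j>i}a_{ij}\Big)\ge Y,$$

because the selection rule makes the bracket at least 1 whenever $y_i>0$.

If $i<j$ both lie in $F_0$, then $a_{ij}<1$, so $d(p_i,p_j)\ge s_j\ge s_i$. Hence neither ball contains the center of the other. If $|F_0|\le1$, take $F=F_0$. Otherwise, obtain $F$ by deleting the index added last. The selection rule then gives $\kappa(F)<1$, and the deleted radius is the smallest. In both cases (1) holds and $s(F)\ge Y/2$, which proves (2).

Keeping the running sum of the $y_i$ at each center, each $y_j$ takes $O(k)$ time. Each selection test also takes $O(k)$ time, since the centers in $F_0$ are distinct. □

### A.2 Proof of Theorem 5

*Proof.* Assume $k<n$, since otherwise we return $P$. Assume also $\varepsilon\le1$, and put $\eta=\varepsilon/32$. Let $G$ be the output of Algorithm 2.

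Give a ball $N$ the cost $(|N|-1)/(n-k)$. Call it *admissible* if its center lies in $G$, its cost is at most 1, and it contains no point of $C$ other than possibly its center. Shrinking a ball preserves admissibility and does not increase its cost. The largest admissible radius at $p\in G$ is the smaller of $d(p,C\setminus\{p\})$ and the $(n-k+2)$-th smallest of the $n$ distances from $p$. Let $R$ be the maximum of these radii over $G$.

Apply Lemma 3 to all admissible balls with radii

$$R(1+\eta)^{-h},\qquad h=0,1,\dots,\lceil\log_{1+\eta}(k/\eta)\rceil.$$

The set $Z=\bigcup_{j\in F}(N_j\setminus\{p_j\})$ has at most $n-k$ points, because $\kappa(F)\le1$. The set $C\cup\{p_j:j\in F\}$ lies in $G$, so it has at most $k$ points. It avoids $Z$ by admissibility and Lemma 3(1). Extend it arbitrarily to a $k$-set $S\subseteq P\setminus Z$. Then $S\cap N_j=\{p_j\}$ for all $j\in F$, so

$$s(F)\le\mathsf{div}_{\rm sm}(S).\tag{2}$$

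Return the better of $S$ and $G$.

**Fairness Approximation:** Both sets contain $C$, so both are $2\alpha$-fair.

**Diversity Approximation:** Let $T=\varphi(\mathrm{OPT})\supseteq C$ be given by Lemma 2. Put $\ell_u=d(u,T\setminus\{u\})$ for $u\in T$, and let $t=\max_{x\in P}d(x,G)$.

Each point of $G\setminus C$ was at distance at least $t$ from all earlier points when it was inserted. So two distinct points of $G$ are at least $t$ apart unless both lie in $C$. Thus each of the $k-m$ points of $G\setminus C$ contributes at least $t$ to $\mathsf{div}_{\rm sm}(G)$, and each $c\in C$ contributes at least $\min\{\ell_c,t\}$. Therefore

$$\sum_{u\in T}\min\{\ell_u,t\}\le\mathsf{div}_{\rm sm}(G).\tag{3}$$

The $k$ balls $N(u,\ell_u/2)$, for $u\in T$, are nonempty and disjoint, so their total cost is at most 1. For each $u$ with $\ell_u>2t$, let $g_u$ be a point of $G$ nearest to $u$. Then

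$$N(g_u,\ell_u/2-t)\subseteq N(u,\ell_u/2).$$

If the smaller ball contains a point of $C\subseteq T$, that point is $u$, and then $g_u=u$. The smaller balls are therefore admissible and disjoint, with total cost at most 1. Let $W$ be their total radius. Since $\ell_u\le2\max\{0,\ell_u/2-t\}+2\min\{\ell_u,t\}$, inequality (3) gives

$$\mathsf{div}_{\rm sm}(T)\le2W+2\,\mathsf{div}_{\rm sm}(G).\tag{4}$$

Among the smaller balls, discard those with radius below $\eta R/k$, which loses at most $\eta R$ in total. Round the other radii down to the listed values, which loses a factor of at most $1+\eta$. Lemma 3(2) applies to the resulting family, and also to a single admissible ball of radius $R$. Hence

$$W\le4(1+\eta)s(F)+\eta R\le(4+8\eta)s(F).$$

Combining this with Lemma 2, (4), and (2), we obtain

$$\mathsf{div}_{\rm sm}(\mathrm{OPT})\le(16+32\eta)\,\mathsf{div}_{\rm sm}(S)+4\,\mathsf{div}_{\rm sm}(G)\le(20+\varepsilon)\max\{\mathsf{div}_{\rm sm}(S),\mathsf{div}_{\rm sm}(G)\}.$$

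**Running Time:** Sorting the distances from each point of $G$ takes $O(nk\log n)$ time in total. This determines $R$ and gives the size of any ball by binary search. For fixed $\varepsilon$ there are $L=O(k\log k)$ listed balls, so Lemma 3 takes $O(k^2\log k)$ time. The remaining steps take $O(nk)$ time. □
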